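# The Memory Cost of the Strategic Central Limit Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the strategic central limit theorem of Chen, Feng and Zhang, switching between two arms replaces the normal limit by a Bandit distribution. We determine how much memory this takes. The arms have known laws, distinct means and a common finite variance. The strategy has a clock, fresh randomness and $w$ memory states. Over $n$ rounds, the Bandit distribution is attainable if and only if $w/\sqrt n\to\infty$. If $w=o(\sqrt n)$, every limit law is a location mixture of the standard normal law. Assuming finite third moments, we prove a Berry–Esseen bound for this approximation and find the order of the benefit of memory. For an interval whose midpoint lies strictly between the two means, and for $n^\varepsilon\le w\le\sqrt n$, the largest possible gain in probability over the classical value is of exact order $(w/\sqrt n)^{1/2}$.

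## 1. Introduction

In a two-armed bandit, a player draws each reward from one of two distributions and may let the choice depend on earlier rewards. Chen, Feng and Zhang [8] proved a law of large numbers, a large deviation principle and a central limit theorem for this model.

When the reward laws are known, the limits and rates in the first two theorems are reached by schedules fixed in advance. The central limit theorem needs feedback. Its strategy updates a real-valued statistic after every round and changes arms when that statistic crosses a line. The resulting limit, the Bandit distribution, is not normal, and it is optimal for symmetric monotone test functions.

We ask whether a simpler strategy can do the same. Suppose that between rounds the player retains only one of $w$ states.

**(a) Limit laws.** Which limits can occur when $w$ is small?

**(b) Threshold.** How fast must $w$ grow with the horizon $n$ for the Bandit distribution to be attainable?

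**(c) Gain.** Below that threshold, how much can feedback improve on a fixed schedule?

Bandits with finite memory go back to Robbins [14], Cover [9], and Cover and Hellman [10], who studied the long-run average reward. See [1] for a survey. The nonlinear central limit theorems in [6, 7, 8] allow dependence on the whole history, and we know of no earlier study of their memory requirements.

The closest lower bounds concern a passive observer of coin tosses. Braverman, Garg and Woodruff [3] showed that $\Omega(\log n)$ bits are needed to find the majority of $n$ fair tosses with large constant probability. This was extended to several passes in [5]. Braverman, Garg and Zamir [4] showed that the number of states needed to detect a bias $n^{-a}$ changes from logarithmic to polynomial at $a=1/3$. Our player need not compute or report any statistic. The arms pulled form an unlimited record of past states, and it is this record that affects the limit law.

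Our first result answers (a). With $o(\sqrt n)$ states, the allocation between the arms is asymptotically independent of the noise, so only normal mixtures occur.

Our second result answers (b). The condition $w/\sqrt n\to\infty$ is necessary and sufficient. Thus no strategy improves on the memory of a rounded version of the strategy in [8].

Our third result assumes finite third moments and answers (c) for bell-shaped test functions centred strictly between the means. Put $\delta=w/\sqrt n$. We prove that a strategy whose allocation has variance $v^2$ departs from a normal mixture by at most $C((\delta v^2)^{1/3}+\delta)$. That variance costs an amount of order $v^2$, so the net gain is $O(\delta^{1/2})$. An explicit strategy attains this order for $n^\varepsilon\le w\le\sqrt n$.

Three ingredients come from earlier work:

- Lemma 5.1 adapts the comparison of spread and variance used by Paterson, Peres, Thorup, Winkler and Zwick [13] for the maximum overhang problem. We apply it to the variance of a sum explained by the memory state, a quantity also used in [3].
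- The recursion in Lemma 5.5 follows the idea in [4] of amplifying a bias without keeping a stack.
- Lemma 5.3 uses the Poisson estimator of an exponential, as in [2].

Section 2 describes the model and states a basic lemma. Section 3 contains the main results, Section 4 gives two applications, and Section 5 contains the proofs.

## 2. Basic Settings

Arms **L** and **R** give rewards distributed as $W^L$ and $W^R$. Their laws are known and fixed, with means $\mu_L>\mu_R$ and common variance $\sigma^2\in(0,\infty)$. For $a\in\{L,R\}$ put $D^a=(W^a-\mu_a)/\sigma$, and set
$$\beta=\frac{\mu_L+\mu_R}{2},\qquad \kappa=\frac{\mu_L-\mu_R}{2},\qquad \rho=\max_a E|D^a|^3\in[1,\infty].$$
Let $W_i^L,W_i^R$ be copies of the rewards and let $U_i$ be uniform on $[0,1]$, all independent.

A *strategy with $w$ states* starts from a fixed state $s_0$. In round $i$ it does three things:

1. It chooses $e_i\in\{1,-1\}$ as a function of $(s_{i-1},U_i)$.
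2. It receives $Z_i=W_i^L$ if $e_i=1$, and $Z_i=W_i^R$ otherwise.
3. It chooses $s_i\in\{1,\dots,w\}$ as a function of $(s_{i-1},U_i,Z_i)$.

These measurable functions may depend on $i$, $n$ and the reward laws in any way. Let $\Theta_n(w)$ be the set of such strategies for $n$ rounds, and let $\mathcal F_i=\sigma(U_j,Z_j:j\le i)$.

We often use the *restart property*: given $\mathcal F_i$, the later rounds form a strategy with $w$ states, whose law depends on the past only through $s_i$.

Define
$$D_i=\frac{Z_i-\beta-\kappa e_i}{\sigma},\qquad A_m=\frac1n\sum_{i\le m}(\beta+\kappa e_i),\qquad M_m=\frac1{\sqrt n}\sum_{i\le m}D_i .$$
The statistic of [8] is
$$T_n=\frac1n\sum_{i\le n}Z_i+M_n=A_n+a_nM_n,\qquad a_n=1+\frac{\sigma}{\sqrt n}.\tag{2.1}$$
It is evaluated afterwards from the full data. Only the choice of arms is subject to the memory limit.

Throughout, $\delta=w/\sqrt n$ and $\mathbf i=\sqrt{-1}$. The variable $\xi$ is standard normal and independent of everything else, $\Phi$ is its distribution function, and $d_K$ is the Kolmogorov distance. Constants never depend on $n$, $w$ or the strategy.

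Let $\mathcal C_c$ be the class of bounded functions that are symmetric about $c$, monotone on $[c,\infty)$ and not constant on $(c,\infty)$. It contains the nonconstant test functions of [8] and the indicators of nondegenerate bounded intervals centred at $c$.

The Bandit distribution $\mathcal B(\alpha,\beta,c)$ is the law of $Y_1$, where
$$dY_t=\alpha\operatorname{sgn}(Y_t-c)\,dt+dB_t,\qquad Y_0=\beta,\tag{2.2}$$
and $B$ is a Brownian motion. Its density is given in [8, Lemma 5.1].

For $\varphi\in\mathcal C_c$, take $\alpha=-\kappa$ if $\varphi$ decreases on $[c,\infty)$ and $\alpha=\kappa$ if it increases. Let $\eta\sim\mathcal B(\alpha,\beta,c)$ and put
$$V_n(w)=\sup_{\Theta_n(w)}E\varphi(T_n),\qquad V^{\rm cl}=\max_{\mu_R\le a\le\mu_L}E\varphi(a+\xi),\qquad V^{\rm st}=E\varphi(\eta).$$
Fixing the values of the $U_i$ shows that nonrandomized strategies give the same $V_n(w)$. For continuous $\varphi$, [8, Theorem 3.3] identifies $V^{\rm st}$ as the limiting optimal value with unlimited memory.

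The following form of Lindeberg's argument holds for every strategy. Put
$$\ell_n=n^{-1/2}+\max_aE\big[(D^a)^2\min(1,|D^a|/\sqrt n)\big].$$
Then $\ell_n\to0$ and $\ell_n\le(1+\rho)n^{-1/2}$.

**Lemma 2.1.** *Let $m\le n$, and let $g\in C^3$ satisfy $\|g\|:=\max_{1\le j\le3}\sup|g^{(j)}|<\infty$. There are $\mathcal F_{i-1}$-measurable $h_i$ with $|h_i|\le\|g\|$ such that*
$$g(M_m)-Eg\big(\sqrt{m/n}\,\xi\big)=\frac1{\sqrt n}\sum_{i\le m}h_iD_i+R,$$
*where $|ER|\le C\|g\|\ell_n$ and $\|R\|_2\le C\|g\|\sqrt{\ell_n}$.*

## 3. Main Results

### 3.1. The mixture limit theorem

Below the scale $\sqrt n$, no limit law arises that two states cannot produce.

**Theorem 3.1.**

**(1)** *Let $w_n=o(\sqrt n)$. Under any strategies in $\Theta_n(w_n)$, the sequence $T_n$ is tight. Each subsequential limit is the law of $A+\xi$, for some $A$ with values in $[\mu_R,\mu_L]$ and independent of $\xi$. Moreover, $V_n(w_n)\to V^{\rm cl}$ for every $c$ and $\varphi\in\mathcal C_c$.*

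**(2)** *Every such law is the limit of $T_n$ under strategies with two states.*

### 3.2. The memory threshold

The next theorem, like the previous one, needs only finite variances.

**Theorem 3.2.** *Let $c\in\mathbb R$ and $\varphi\in\mathcal C_c$, and let $\alpha=\pm\kappa$ be as above. The following are equivalent.*

**(1)** $w_n/\sqrt n\to\infty$.

**(2)** *There are strategies in $\Theta_n(w_n)$ under which $T_n$ converges in law to $\mathcal B(\alpha,\beta,c)$.*

**(3)** $V_n(w_n)\to V^{\rm st}$.

**Remark 3.1.** In terms of bits, $\frac12\log_2n+O(1)$ never suffice, while $\frac12\log_2n$ plus any term tending to infinity does.

### 3.3. The Berry–Esseen bound and the square-root law

The accuracy of the mixture approximation depends on both the memory and the variability of the allocation.

**Theorem 3.3.** *Assume $\rho<\infty$. There is a constant $C$, depending only on the reward laws, such that every strategy in $\Theta_n(w)$ satisfies*
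$$d_K(T_n,\,A_n+\xi)\le C\left[\Big(\frac{w\operatorname{Var}A_n}{\sqrt n}\Big)^{1/3}+\frac w{\sqrt n}\right].\tag{3.1}$$

This bound leads to the exact order of the gain from memory.

**Theorem 3.4.** *Assume $\rho<\infty$ and $\mu_R<c<\mu_L$. Let $\varphi\in\mathcal C_c$ be nonincreasing on $[c,\infty)$.*

**(1)** *There is a constant $C$ such that, for all $n$ and $w$,*
$$V_n(w)-V^{\rm cl}\le C\,(w/\sqrt n)^{1/2}.$$

**(2)** *For each $\varepsilon\in(0,1/2)$ there is $c_\varepsilon>0$ such that, for all large $n$ and all $n^\varepsilon\le w\le\sqrt n$,*
$$V_n(w)-V^{\rm cl}\ge c_\varepsilon\,(w/\sqrt n)^{1/2}.$$

**Remark 3.2.** The exponent $1/3$ in (3.1) cannot be increased, since the proof of (1) would then contradict (2). Some lower restriction on $w$ is needed in (2), because the classical Berry–Esseen theorem gives $V_n(1)-V^{\rm cl}=O(n^{-1/2})$. We do not determine the order of the gain for $w=n^{o(1)}$.

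## 4. Applications

### 4.1. Interval Probabilities

Assume $\rho<\infty$. Let $I=[c-z,c+z]$, with $z>0$ and $\mu_R<c<\mu_L$. The best limiting value of $P(T_n\in I)$ under a fixed schedule is $2\Phi(z)-1$. Solving the two inequalities of Theorem 3.4 for $w$ gives the cost of exceeding it.

**Corollary 4.1.** *For each $\varepsilon\in(0,1/4)$ there is $\gamma_0>0$ with the following property. For large $n$ and $n^{-1/4+\varepsilon}\le\gamma\le\gamma_0$, the least number of states that allows $P(T_n\in I)\ge2\Phi(z)-1+\gamma$ lies between two constant multiples of $\gamma^2\sqrt n$.*

### 4.2. Hypothesis Testing

Let $\beta=0$. In [8, Section 4.3], the hypothesis that **L** has the larger mean is rejected when a statistic exceeds $z>0$ in absolute value. Under that hypothesis the statistic equals $T_n$. The nominal level comes from $\eta\sim\mathcal B(-\kappa,0,0)$:
$$\alpha_0=P(|\eta|>z)=1-\Phi(\kappa+z)+e^{-2\kappa z}\Phi(\kappa-z).$$
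Theorems 3.1 and 3.2, applied to the indicator of $[-z,z]$, give the following.

**Corollary 4.2.** *Sampling strategies in $\Theta_n(w_n)$ for which the size of this test tends to $\alpha_0$ exist if and only if $w_n/\sqrt n\to\infty$. If $w_n=o(\sqrt n)$, the size has lower limit at least $2\Phi(-z)$.*

For $\kappa=z=1$, the nominal level is about $0.090$, while $2\Phi(-z)\approx0.317$.

## 5. Proofs

Lemma 2.1 and Lemmas 5.1–5.3 concern the first $m\le n$ rounds, with normalization by $n$. By the restart property they also hold conditionally, for the rounds after any given time. Complex integrands are split into real and imaginary parts.

### 5.1. Proof of Lemma 2.1

Let $g_i(x)=Eg(x+\sqrt{(m-i)/n}\,\xi)$, $h_i=g_i'(M_{i-1})$ and $y_i=D_i/\sqrt n$. Then $R=\sum_iR_i$, where
$$R_i=g_i(M_i)-g_{i-1}(M_{i-1})-h_iy_i .$$
We have $g_{i-1}=g_i+g_i''/(2n)+O(\|g\|n^{-3/2})$. Taylor's formula therefore gives
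$$R_i=\tfrac12g_i''(M_{i-1})(y_i^2-1/n)+O\big(\|g\|(\min(y_i^2,|y_i|^3)+n^{-3/2})\big),$$
and also $|R_i|\le C\|g\|(\min(|y_i|,y_i^2)+1/n)$.

Since $E[y_i^2\mid\mathcal F_{i-1}]=1/n$, it follows that
$$|E[R_i\mid\mathcal F_{i-1}]|\le C\|g\|\ell_n/n,\qquad E|R_i|^2\le C\|g\|^2\ell_n/n .$$
Sum these bounds, using the orthogonality of the variables $R_i-E[R_i\mid\mathcal F_{i-1}]$ and $\ell_n\le2$. ∎

### 5.2. Proof of the Mixture Limit Theorem

We first bound how much of a martingale the final state can retain. Only the states in which the martingale moves are counted, which will matter twice below.

**Lemma 5.1.** *Let $\mathcal K$ be a set of $K$ pairs $(i,s)$. Let $h_i\in[-1,1]$ be $\mathcal F_{i-1}$-measurable and vanish unless $(i,s_{i-1})\in\mathcal K$. Then*
$$\Big\|E\Big[\frac1{\sqrt n}\sum_{i\le m}h_iD_i\,\Big|\,s_m\Big]\Big\|_2\le\omega(Kn^{-3/2}).$$
*Here $\omega$ is nondecreasing, depends only on the reward laws, and satisfies $\omega(0+)=0$. If $\rho<\infty$, one can take $\omega(x)=3(\rho x)^{1/3}$.*

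*Proof.* Suppose first that $\rho<\infty$.

*Step 1: potentials.* The potential of a centred, square integrable variable $Y$ is the convex function $u_Y(y)=E|Y-y|$. For $u=u_Y$ and an independent copy $Y'$ of $Y$,
$$\mathcal V(u):=\int(u(y)-|y|)\,dy=EY^2,\qquad \mathcal G(u):=\frac12\int(1-u'(y)^2)\,dy=E|Y-Y'|.$$
Thus $\mathcal V$ is affine, $\mathcal G$ is concave, and $\mathcal G\le\sqrt{2\mathcal V}$.

Fix $x$. Let $u^r$ be $u$ with its graph over $[x-r,x+r]$ replaced by the chord. This is the potential obtained by moving the mass in that interval to its endpoints while preserving the mean. The variance increases by at most $r^2$.

The function $\Delta=u^r-u$ vanishes at both endpoints, and $\mathcal G(u^r)-\mathcal G(u)=\frac12\int\Delta'^2$. Integration by parts and the Cauchy–Schwarz inequality give, as in [13, Lemma 5.2],
$$\big(\mathcal V(u^r)-\mathcal V(u)\big)^2=\Big(\int_{x-r}^{x+r}(y-x)\Delta'(y)\,dy\Big)^2\le\tfrac43r^3\big(\mathcal G(u^r)-\mathcal G(u)\big).\tag{5.1}$$

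*Step 2: one split.* Suppose $u_Y\le u$ for a potential $u$. Let $\tilde Y$ be obtained from $Y$ by adding, on an event where $Y=x$, a variable $\zeta$. Assume that on this event $\zeta$ has conditional mean zero and conditional third absolute moment at most $\rho$. We call this a *split*. We claim that there is a potential $\tilde u\ge u_{\tilde Y}$ with
$$\big(\mathcal V(\tilde u)-\mathcal V(u)\big)^2\le\tfrac{32}3\rho\,\big(\mathcal G(\tilde u)-\mathcal G(u)\big).\tag{5.2}$$

If $\zeta=\pm r$ with equal probabilities, then $u_{\tilde Y}$ is convex and equals $u_Y$ outside $(x-r,x+r)$. Hence $u_{\tilde Y}\le u^r$.

In general, replace $\zeta$ by $\zeta-\zeta'$, where $\zeta'$ is a conditionally independent copy. By Jensen's inequality this can only increase the potential. The new increment is symmetric, and its modulus $R$ satisfies $ER^3\le8\rho$. Hence $u_{\tilde Y}\le\tilde u:=Eu^R$. Now (5.2) follows from (5.1), the Cauchy–Schwarz inequality and the concavity of $\mathcal G$.

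*Step 3: the strategy.* Put $Y_i=E[\sum_{j\le i}h_jD_j\mid s_i]$ and $\bar h_i=E[h_i\mid s_{i-1}]$. Given $s_{i-1}$, the pair $(D_i,s_i)$ is independent of $\mathcal F_{i-1}$. Therefore
$$Y_i=E[\,Y_{i-1}+\bar h_iD_i\mid s_i\,].$$
Adding $\bar h_iD_i$ one state at a time amounts to one split for each $(i,s)\in\mathcal K$. Taking a conditional expectation can only lower a potential.

Start from $u(y)=|y|$ and apply Step 2 at most $K$ times. This gives a potential $u\ge u_{Y_m}$. Summing the square roots of (5.2) and using the Cauchy–Schwarz inequality,
$$\mathcal V(u)^2\le\tfrac{32}3\rho K\,\mathcal G(u)\le\tfrac{32}3\rho K\sqrt{2\mathcal V(u)}.$$
Thus $\|Y_m\|_2\le\mathcal V(u)^{1/2}\le3(\rho K)^{1/3}$.

*Step 4: finite variance.* Apply Steps 1–3 to $D_i1_{\{|D_i|\le r\}}$, recentred for each arm. Its third absolute moment is at most $2r$. The omitted normalized martingale has $L^2$ norm at most
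$$\tau(r)=\max_aE[(D^a)^2;|D^a|>r]^{1/2}.$$
Take $\omega(x)=\inf_{r>0}\{3(2rx)^{1/3}+\tau(r)\}$. ∎

*Proof of Theorem 3.1.* The variable $(A_n-\beta)^j$ is $\kappa^j$ times an average of products $e_{i_1}\cdots e_{i_j}$. Each product is a function of the final state of a strategy with $2w$ states that makes the same pulls. Lemmas 2.1 and 5.1 give
$$\big|E[(A_n-\beta)^j(e^{\mathbf i\lambda M_n}-e^{-\lambda^2/2})]\big|\le C_\lambda\kappa^j\big(\omega(2\delta)+\sqrt{\ell_n}\big).$$
Sum the exponential series and use (2.1). When $\delta\to0$, we obtain
$$Ee^{\mathbf i\lambda T_n}-e^{-\lambda^2/2}Ee^{\mathbf i\lambda A_n}\to0.\tag{5.3}$$
Since $A_n\in[\mu_R,\mu_L]$ and $EM_n^2=1$, the sequence $T_n$ is tight, and (5.3) identifies its subsequential limits.

These limits have densities, and $\varphi$ has at most countably many discontinuities. Hence $\limsup V_n(w_n)\le V^{\rm cl}$. Fixed schedules give the matching lower bound.

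For (2), pull **L** for $J$ rounds and **R** afterwards. Time-dependent switching probabilities give $J$ any prescribed law on $\{0,\dots,n\}$, using two states. Since $A_n=\mu_R+2\kappa J/n$, (5.3) completes the proof. ∎

### 5.3. Proof of the Memory Threshold

Put
$$X_i=\beta+\frac\kappa n\sum_{j\le i}e_j+M_i .$$
Then $\|T_n-X_n\|_2=\sigma/\sqrt n$. The drift of $X$ over any set of rounds is at most $\kappa$ in absolute value.

*Proof of (1) ⇒ (2).* Let $r_n=(w_n/\sqrt n)^{1/3}$. The strategy keeps a point $\hat X_i$ of the grid $\beta+(r_n\sqrt n)^{-1}\mathbb Z$, with $\hat X_0=\beta$. It plays $\kappa e_i=\alpha\operatorname{sgn}(\hat X_{i-1}-c)$, with $\operatorname{sgn}0=1$. It then rounds $\hat X_{i-1}+\kappa e_i/n+D_i/\sqrt n$ at random to a neighbouring grid point, preserving the mean.

The rounding errors are martingale differences bounded by $(r_n\sqrt n)^{-1}$. By Doob's inequality, $\max_i|\hat X_i-X_i|\to0$ in probability. Hence $\max_i|\hat X_i-\beta|\le r_n$ with probability tending to one. We may therefore merge all grid points outside this range into one absorbing state. For large $n$ this leaves at most $2r_n^2\sqrt n+2\le w_n$ states.

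By the martingale invariance principle [12, Chapter 4], the interpolated process $M$ converges to Brownian motion. The drift of $X$ is $\kappa$-Lipschitz, so $(X,M)$ is tight. In any limit $(Y,B)$, the process $B$ is a martingale in the joint filtration, since $M$ is bounded in $L^2$.

The process $Y-B$ is Lipschitz, with derivative $\alpha\operatorname{sgn}(Y_t-c)$ on the open set where $Y_t\ne c$. By the occupation time formula, $\{t:Y_t=c\}$ has Lebesgue measure zero. So $Y$ solves (2.2), and its law is unique by Girsanov's theorem. ∎

For the other implications we need an estimate of the loss from pulling the wrong arm. Let $\psi\in C_b^3$ be symmetric about $c$, with $\alpha(x-c)\psi'(x)>0$ for $x\neq c$. Let $H_t(x)=E[\psi(Y_1)\mid Y_t=x]$ for the diffusion (2.2). We use three facts from [8, Lemma 5.2 and its proof].

- The functions $H_t'$ and $H_t''$ are bounded, and $H_t''$ is Lipschitz, uniformly in $t$.
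- As $n\to\infty$,
$$\sum_{i\le n}\sup_x\Big|H_{\frac{i-1}n}-H_{\frac in}-\frac\kappa n|H'_{\frac in}|-\frac1{2n}H''_{\frac in}\Big|\to0 .$$
- For $t<1$,
$$H_t'(x)=\operatorname{sgn}(x-c)\int_0^\infty\frac{\psi'(c+z)}{\sqrt{2\pi(1-t)}}\,e^{-\frac{(z-\alpha(1-t)-|x-c|)^2}{2(1-t)}}\Big(1-e^{-\frac{2|x-c|z}{1-t}}\Big)dz.\tag{5.4}$$

Expand $H_{i/n}(X_i)$ to second order about $X_{i-1}$, take expectations and sum. The remainders total $O(\ell_n)$. Uniformly over strategies,
$$E\psi(T_n)=E\psi(\eta)-\frac\kappa n\sum_{i\le n}E\Big[|H'_{\frac in}(X_{i-1})|-e_iH'_{\frac in}(X_{i-1})\Big]+o(1).\tag{5.5}$$

There are uniformly bounded functions $\psi_h\ge\varphi$ of this type that converge to $\varphi$ at its continuity points as $h\downarrow0$. To construct them, convolve $x\mapsto\sup_{|y-x|\le2h}\varphi(y)$ with a smooth symmetric unimodal density supported in $[-h,h]$. Then add $he^{-(x-c)^2}$ if $\alpha<0$, or $h(1-e^{-(x-c)^2})$ if $\alpha>0$.

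*Proof of (2) ⇒ (3).* Apply (5.5) to $\psi_h$ and let $h\downarrow0$. This gives $\limsup V_n(w_n)\le V^{\rm st}$. Since $\eta$ has a density, (2) gives the matching lower bound. ∎

*Proof of (3) ⇒ (1).* Choose strategies with $E\varphi(T_n)\to V^{\rm st}$.

*Step 1: wrong pulls are rare.* Call round $i$ *wrong* if $\alpha e_i(X_{i-1}-c)<0$. For $R>1$ put
$$b_n(R)=\frac1n\sum_{i\le7n/8}P\big(\text{round }i\text{ is wrong},\ 1\le|X_{i-1}-c|\le R\big).$$
The function $\varphi$ takes different values at two continuity points in $(c,\infty)$. So for $\psi=\psi_h$, (5.4) gives $|H_t'(x)|\ge c_R>0$ when $t\le7/8$ and $1\le|x-c|\le R$, uniformly in small $h$. By (5.5),
$$2\kappa c_R\limsup_nb_n(R)\le E\psi_h(\eta)-E\varphi(\eta).$$
Letting $h\downarrow0$ gives $b_n(R)\to0$.

*Step 2: the state locates $X_i$.* Let $L=2\kappa+4$ and fix $i\le n/2$. Given $s_i$, draw $X_i'$ from the conditional law of $X_i$, independently of everything else. Put $X_j'=X_j+X_i'-X_i$ for $j\ge i$. By the restart property, $(X'_{j-1},e_j)_{j>i}$ has the same law as $(X_{j-1},e_j)_{j>i}$.

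Let $G$ be the event that $|X_i-c|\le R$, $|X_i'-c|\le R$ and $|X_i-X_i'|>L$. Take $3n/4\le j\le7n/8-1$, and apply Lemma 2.1 to translates of a smooth bump function. For large $n$, on $G$, the event
$$\big|\tfrac12(X_i+X_i')+M_j-M_i-c\big|\le1$$
has probability at least some $p_R>0$, conditionally on $\mathcal F_i$ and $X_i'$.

When both events occur, $X_j$ and $X_j'$ lie on opposite sides of $c$, at distances in $[1,R+\kappa+1]$. Round $j+1$ is then wrong for one of the two paths. Summing over $j$ gives
$$p_RP(G)/9\le2b_n(R+\kappa+1).$$
Also $P(|X_i-c|>R)\le C/R^2$. Letting $n\to\infty$ and then $R\to\infty$ shows that $P(|X_i-X_i'|>L)\to0$, uniformly in $i\le n/2$.

Let $\hat x_i(s)$ be a median of $X_i$ given $s_i=s$. By the symmetrization inequality,
$$\max_{i\le n/2}P\big(|X_i-\hat x_i(s_i)|>L\big)\le2\max_{i\le n/2}P(|X_i-X_i'|>L)\to0.\tag{5.6}$$

*Step 3: each region needs its own states.* Put
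$$i_0=\lfloor n/4\rfloor,\quad i_1=\lfloor n/2\rfloor,\quad p=P(\xi/2>2L+2\kappa),\quad L'=L+2\kappa+1+2/p.$$
Fix $y\in\mathbb R$. Let $K_y$ be the number of pairs $(i,s)$ with $i_0\le i<i_1$ and $|\hat x_i(s)-y|\le L'$.

By Lemma 2.1, the event $\{|X_{i_0}-y|\le\kappa+1\}$ has probability bounded away from zero for large $n$. Write $P_y$ and $E_y$ for conditioning on it. Then (5.6) also holds under $P_y$. Define
$$\Delta=M_{i_1}-M_{i_0},\qquad N=\frac1{\sqrt n}\sum_{i_0\le i<i_1}1_{\{|\hat x_i(s_i)-y|\le L'\}}D_{i+1},$$
and let $f$ be the indicator of $\{\hat x_{i_1}(s_{i_1})-X_{i_0}>L+\kappa\}$.

If $|X_{i_1}-\hat x_{i_1}(s_{i_1})|\le L$, then $f\Delta\ge1_{\{\Delta>2L+2\kappa\}}$. Since $E_y\Delta^2\le1$, (5.6) and Lemma 2.1 give
$$E_y[f\Delta]\ge p-o(1).$$

Under $P_y$, the indicator in $N$ can vanish only if $|X_i-\hat x_i(s_i)|>L$ or $|M_i-M_{i_0}|>2/p$. By (5.6) and Chebyshev's inequality,
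$$E_y(\Delta-N)^2\le p^2/4+o(1).$$

Given $\mathcal F_{i_0}$, the variable $f$ is a function of $s_{i_1}$. Lemma 5.1 now yields
$$\omega(K_yn^{-3/2})\ge E_y[fN]\ge p/2-o(1).$$
Choose $x_0>0$ with $\omega(x_0)<p/4$. This number does not depend on $y$, and for each $y$ we have $K_y\ge x_0n^{3/2}$ for large $n$.

Finally, take $J$ values of $y$ spaced $3L'$ apart. They count disjoint sets of pairs, so $nw_n\ge Jx_0n^{3/2}$ for large $n$. Since $J$ is arbitrary, $w_n/\sqrt n\to\infty$. ∎

### 5.4. Proof of the Berry–Esseen Bound

From now on $\rho<\infty$. Since $\delta\ge n^{-1/2}$, we have $\sqrt{\ell_n}\le C\delta^{1/3}$.

We will add to the memory a counter of selected pulls. The next lemma shows that its cost depends on its standard deviation, however large its range may be.

**Lemma 5.2.** *Let $p_1,\dots,p_m$ be fixed integers, $J=\sum_{i\le m}p_ie_i$ and $b^2=\operatorname{Var}J$. For all $\mathcal F_{i-1}$-measurable $h_i\in[-1,1]$,*
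$$\Big\|E\Big[\frac1{\sqrt n}\sum_{i\le m}h_iD_i\,\Big|\,J\Big]\Big\|_2\le C\big((1+b)\delta\big)^{1/3}.$$

*Proof.* Enlarge the state to $\hat s_i=(s_i,J_i)$, where $J_i=\sum_{l\le i}p_le_l$. By the restart property, the martingale $Y_i=E[J\mid\mathcal F_i]-EJ$ has the form $J_i+r_i(s_i)$ for some functions $r_i$.

For $j\ge0$, let $\tau_j$ be the first $i\le m$ with $|Y_i|>2^j(1+b)$, or $\infty$ if there is none. Put $\tau_{-1}=0$. Doob's inequality gives $P(\tau_{j-1}<\infty)\le4^{1-j}$. The sum in the lemma is the sum of the finitely many nonzero terms
$$N_j=\frac1{\sqrt n}\sum_{i\le m}1_{\{\tau_{j-1}<i\le\tau_j\}}h_iD_i,\qquad j\ge0 .$$

If $i\le\tau_j$, then $|J_{i-1}+r_{i-1}(s_{i-1})|\le2^j(1+b)$. Since $J_{i-1}$ is an integer, this confines $\hat s_{i-1}$ to a fixed set of at most $3\cdot2^j(1+b)w$ states.

On each event $\{\tau_{j-1}=t\}$, condition on $\mathcal F_t$ and apply Lemma 5.1 to the enlarged strategy. Removing the extra conditioning can only lower the $L^2$ norm. Hence
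$$\|E[N_j\mid\hat s_m]\|_2\le C\,P(\tau_{j-1}<\infty)^{1/2}\big(2^j(1+b)\delta\big)^{1/3}\le C\,2^{-2j/3}\big((1+b)\delta\big)^{1/3}.$$
Sum over $j$, and note that $J$ is a function of $\hat s_m$. ∎

**Lemma 5.3.** *Let $l\le m\le n$, $v^2=\operatorname{Var}A_m$ and $|\lambda'|\le|\lambda|$. Then*
$$\big|E\big[e^{\mathbf i\lambda'A_m}\big(e^{\mathbf i\lambda M_l}-e^{-\lambda^2l/(2n)}\big)\big]\big|\le C|\lambda|(1+|\lambda|)^5\big((\delta v^2)^{1/3}+n^{-1/2}\big).$$

*Proof.* Let $g(x)=e^{\mathbf i\lambda x}$, so that $\|g\|\le|\lambda|(1+|\lambda|)^2$. By Lemma 2.1, replacing $e^{-\lambda^2l/(2n)}$ by $Eg(M_l)$ costs at most $C\|g\|n^{-1/2}$. It remains to bound $E[e^{\mathbf i\lambda'A_m}G]$, where $G=g(M_l)-Eg(M_l)$. This vanishes if $v=0$, so assume $v>0$.

Put $k=\kappa^2(v^{-2}+\lambda^2)$. Since $v\le\kappa$, we have $k\ge1$. Let $\Pi=(\Pi_1,\dots,\Pi_m)$ be independent Poisson variables of mean $k/n$, independent of the play. Put $J=\sum_i\Pi_ie_i$ and
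$$F=\prod_{i\le m}\Big(1+\frac{\mathbf i\lambda'\kappa e_i}{k}\Big)^{\Pi_i}=Qe^{\mathbf iaJ},$$
where
$$Q=\Big(1+\frac{\lambda'^2\kappa^2}{k^2}\Big)^{\sum_i\Pi_i/2},\qquad a=\arctan\frac{\lambda'\kappa}k .$$
The Poisson generating function gives $E[F\mid\mathcal F_m]=e^{\mathbf i\lambda'(A_m-\beta m/n)}$. It therefore suffices to bound $|E[FG]|$. Since $\lambda'^2\kappa^2/k^2\le1/k\le1$, the same formula gives $EQ^3\le e^2$.

Condition on $\Pi$, and let $b^2=\operatorname{Var}(J\mid\Pi)$. As $G$ is centred, we may subtract $e^{\mathbf iaE[J\mid\Pi]}$ from $e^{\mathbf iaJ}$. The difference has conditional $L^2$ norm at most $|a|b$. Lemmas 2.1 and 5.2 then give
$$|E[FG\mid\Pi]|\le CQ|a|\,\|g\|\,(1+b)^{4/3}\delta^{1/3}.$$

Conditioning instead on the play shows that
$$Eb^2\le\operatorname{Var}J\le k+k^2v^2/\kappa^2=k(2+\lambda^2v^2).$$
Use Hölder's inequality with exponents $3$ and $3/2$, together with $|a|\le\kappa|\lambda|/k$. We get
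$$|E[FG]|\le C|\lambda|\,\|g\|\,(1+|\lambda|)^{4/3}(\delta/k)^{1/3}.$$
Finally, $1/k\le v^2/\kappa^2$. ∎

The next lemma controls the high frequencies.

**Lemma 5.4.** *There are $c_1,C>0$ such that, for $n\ge2$, $m=\lfloor n/2\rfloor$ and $|\lambda'|\le|\lambda|\le c_1/\delta$,*
$$E\big|E[e^{\mathbf i(\lambda'A_m+\lambda M_m)}\mid s_m]\big|\le Ce^{-c_1\lambda^2}.$$

*Proof.* By enlarging $C$, we may assume that $|\lambda|$ exceeds a large constant. Take $c_1\le1$, so that $\lambda^2\le n$. Divide the rounds into blocks of length $l=\lceil n/\lambda^2\rceil\le2n/\lambda^2$.

For one block, write $\Delta A$ and $\Delta M$ for the increments. Let $\chi(s,s')$ be the conditional mean of $e^{\mathbf i(\lambda'\Delta A+\lambda\Delta M)}$ given the initial state $s$ and the final state $s'$. Up to a deterministic constant, $\lambda'\Delta A$ is at most $2\kappa/|\lambda|$ in absolute value.

Apply Lemmas 2.1 and 5.1 with $l$ in place of $n$, to $g(x)=\exp(\mathbf i\lambda\sqrt{l/n}\,x)$. The frequency of $g$ has modulus in $[1,\sqrt2]$, and $w/\sqrt l\le\delta|\lambda|\le c_1$. So for every $s$,
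$$E\big[|\chi(s,s')|\,\big|\,s\big]\le\frac{2\kappa}{|\lambda|}+e^{-1/2}+Cc_1^{1/3}\le\frac34,$$
provided $c_1$ is small.

Let $z_j=E[e^{\mathbf i(\lambda'A_{jl}+\lambda M_{jl})}\mid s_{jl}]$. By the restart property, $z_{j+1}=E[z_j\chi\mid s_{(j+1)l}]$, where $\chi$ belongs to block $j+1$. Hence $E|z_{j+1}|\le\frac34E|z_j|$. The first $m$ rounds contain at least $\lambda^2/6-1$ complete blocks, and a final incomplete block has $|\chi|\le1$. The lemma follows. ∎

*Proof of Theorem 3.3.* We may assume $n\ge2$. Let $m=\lfloor n/2\rfloor$, $|\lambda|\le c_1/\delta$ and $\lambda'=\lambda/a_n$. Put
$$\Gamma=E\Big[e^{\mathbf i\lambda'(A_n-A_m)}\Big(e^{\mathbf i\lambda(M_n-M_m)}-e^{-\frac{\lambda^2(n-m)}{2n}}\Big)\,\Big|\,\mathcal F_m\Big].$$
This is a function of $s_m$, and
$$\begin{aligned}
Ee^{\mathbf i\lambda T_n/a_n}-e^{-\lambda^2/2}Ee^{\mathbf i\lambda'A_n}
={}&E\big[e^{\mathbf i(\lambda'A_m+\lambda M_m)}\,\Gamma\big]\\
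&+e^{-\frac{\lambda^2(n-m)}{2n}}E\Big[e^{\mathbf i\lambda'A_n}\Big(e^{\mathbf i\lambda M_m}-e^{-\frac{\lambda^2m}{2n}}\Big)\Big].
\end{aligned}\tag{5.7}$$

Write $\Lambda=(\delta\operatorname{Var}A_n)^{1/3}+n^{-1/2}$. Apply Lemma 5.3 conditionally on $\mathcal F_m$, and use Jensen's inequality with $E\operatorname{Var}(A_n\mid\mathcal F_m)\le\operatorname{Var}A_n$. This gives
$$\|\Gamma\|_2\le C|\lambda|(1+|\lambda|)^5\Lambda .$$
The conditional expectation in Lemma 5.4 is bounded by one, so its $L^2$ norm is at most $Ce^{-c_1\lambda^2/2}$.

Bound the first term of (5.7) by conditioning on $s_m$ and using the Cauchy–Schwarz inequality. Bound the second by Lemma 5.3. For some $c_2>0$, the modulus of (5.7) is then at most $C|\lambda|e^{-c_2\lambda^2}\Lambda$.

The density of $A_n/a_n+\xi$ is bounded by one. Esseen's smoothing inequality [11, XVI.3] therefore gives
$$d_K(T_n,A_n+a_n\xi)\le C\int_{|\lambda|\le c_1/\delta}e^{-c_2\lambda^2}\Lambda\,d\lambda+C\delta\le C(\Lambda+\delta).$$
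Replacing $a_n\xi$ by $\xi$ costs $O(n^{-1/2})$, and $n^{-1/2}\le\delta$. ∎

### 5.5. Proof of the Square-Root Law

Put $\bar\varphi(a)=E\varphi(a+\xi)$. Up to an additive constant and a null set, $\varphi$ is a positive mixture of indicators of intervals $(c-z,c+z)$. The Gaussian smoothing of each indicator has a strict global maximum at $c$, with second derivative $-2z\Phi'(z)<0$. Hence $V^{\rm cl}=\bar\varphi(c)$ and $\bar\varphi''(c)<0$. By compactness, there is $c_0>0$ with
$$\bar\varphi(a)\le\bar\varphi(c)-c_0(a-c)^2,\qquad a\in[\mu_R,\mu_L].\tag{5.8}$$

*Proof of Theorem 3.4(1).* Since $\varphi$ is bounded, we may assume $\delta\le1$. Let $v^2=\operatorname{Var}A_n$. The function $\varphi$ has bounded variation, so Theorem 3.3 and (5.8) give
$$E\varphi(T_n)-V^{\rm cl}\le-c_0v^2+C(\delta v^2)^{1/3}+C\delta .$$
The maximum of the right side over $v$ is $O(\delta^{1/2})$. ∎

For the lower bound we need one random sign that is well correlated with a long sum. A *detector* of length $m$ and width $w$ is a strategy with $w$ states that pulls **L** $m$ times and ends in a state $f\in\{1,-1\}$ with $Ef=0$. Its *strength* is $E[f\sum_{i\le m}D_i]$. A detector can be lengthened by holding $f$, which leaves the strength unchanged.

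**Lemma 5.5.** *For each $\varepsilon\in(0,1/2)$ there are $c_3,w_0>0$ with the following property. If $w\ge w_0$ and $m^\varepsilon\le w\le\sqrt m$, then some detector of length $m$ and width $w$ has strength at least $c_3(mw)^{1/3}$.*

*Proof.* *Amplification.* Take a detector of length $l$, width $w'$ and strength $\gamma>0$, and an integer $K\ge1$. The new detector keeps a position $x\in\{-K,\dots,K\}$, initially $0$. It makes $K^2$ sweeps. Each sweep has one slot of $l$ rounds for each $y=-K+1,\dots,K-1$.

If $x=y$ at the start of slot $y$, it runs the old detector and adds the output to $x$. Otherwise it ignores the rewards in that slot. At the end it outputs a sign with conditional mean $x/K$.

The length is at most $2K^3l$. The clock identifies $y$, so the position need not be stored while the old detector runs. The width is therefore at most $w'+2K$.

Let $N$ be the number of runs and $x$ the final position. Orthogonality of martingale differences gives
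$$Ex=0,\qquad Ex^2=EN,\qquad E\Big[x\sum_iD_i\Big]=\gamma\,EN .$$
Every sweep that begins with $|x|<K$ contains a run, and the positions $\pm K$ are absorbing. Hence $x^2+N\ge K^2$, and $EN\ge K^2/2$. The new strength is at least $\gamma K/2$.

*The first level.* Turn each $D_i$ into a sign with conditional mean $\frac12(\operatorname{sgn}D_i-E\operatorname{sgn}D_i)$. This is a detector of length one and strength $\gamma_1=\frac12E|D^L|>0$. For $r^2$ rounds, add these signs to $x$ unless $|x|=r$. Then output a sign with conditional mean $x/r$. The same calculation gives strength at least $\gamma_1r/2$, with width $2r+1$.

*Parameters.* Put
$$r=\lfloor w/8\rfloor,\qquad d=\lceil1/\varepsilon\rceil,\qquad K=\big\lfloor2^{-1/3}(m/r^2)^{1/(3d)}\big\rfloor .$$
If $K=0$, then $r^2\le m<2^dr^2$, and the first level already has the required strength.

Otherwise amplify $d$ times. The length is at most $r^2(2K^3)^d\le m$. Since $K\le w^{1/3}$, the width is at most $2r+1+2dK\le w$ for large $w$. The strength is at least $\frac12\gamma_1r(K/2)^d\ge c_3(mw)^{1/3}$. ∎

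*Proof of Theorem 3.4(2).* Let $q=\min(c-\mu_R,\mu_L-c)/(4\kappa)\le1/4$. For a large constant $B\ge1$, chosen below, put
$$k=\lceil B\delta^{-1/2}\rceil,\qquad m=\lfloor qn/(2k)\rfloor,\qquad \delta_0=(q/(8B))^2 .$$
Suppose first that $\delta\le\delta_0$. Then $k\delta\le q/4$. It follows that $n^{-1/2}\le1/k$ and $m\ge qn/(4k)\ge w^2$. Also $w\ge n^\varepsilon\ge m^\varepsilon$, so Lemma 5.5 applies for large $n$. The constants below do not depend on $B$.

*The strategy.* Play $k$ stages of $2m$ rounds. In stage $j$, first run the detector, obtaining $f_j$. Then play $e_i=-f_j$ for $m$ rounds and reset the state.

The stages occupy a fraction $q'=2km/n\le q$ of the rounds. In the remaining rounds use a fixed schedule for which $EA_n=c+O(1/n)$. The choice of $q$ makes this possible. The strategy has $w$ states, and
$$A_n=c-\theta\sum_{j\le k}f_j+O(1/n),\qquad \theta=\frac{\kappa m}n,\qquad \frac{\kappa q}4\le k\theta\le\frac{\kappa q}2 .$$

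Let $\Delta_j$ be the increment of $M$ over stage $j$, and let $M'=\sum_j\Delta_j$. The pairs $(f_j,\Delta_j)$ are independent, identically distributed and centred, with $E\Delta_j^2\le1/k$. The second half of a stage contributes nothing to $E[f_j\Delta_j]$. Hence
$$\gamma:=E[f_1\Delta_1]\ge c_3(mw)^{1/3}n^{-1/2}\ge c_4(\delta/k)^{1/3}\ge c_4B^{2/3}/k.\tag{5.9}$$

*Its value.* The variable $M_n-M'$ is a sum of independent terms. It is independent of $(A_n,M')$ and has variance $1-q'\ge3/4$. Put $\psi(x)=E\varphi(c+x+\sqrt{1-q'}\,\xi)$. Each derivative of $\psi$ is bounded, uniformly in $q'$. Since $\varphi$ has bounded variation, the classical Berry–Esseen theorem [11, XVI.5] gives
$$E\varphi(T_n)=E\psi\Big(M'-\theta\sum_jf_j\Big)+O(n^{-1/2}).$$
By Lemma 2.1,
$$E\psi(M')=\bar\varphi(c)+O(n^{-1/2}),\qquad E\psi''(M')=\bar\varphi''(c)+O(n^{-1/2}).$$
Since $E(\theta\sum_jf_j)^2=k\theta^2=O(1/k)$, Taylor's formula yields
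$$E\varphi(T_n)=\bar\varphi(c)-k\theta\,E[f_1\psi'(M')]+O(1/k).$$

Expand $\psi'$ about $M'-\Delta_1$, which is independent of $(f_1,\Delta_1)$. As $Ef_1=0$,
$$E[f_1\psi'(M')]=\gamma\,E\psi''(M'-\Delta_1)+O(1/k)=\gamma\big(\bar\varphi''(c)+O(k^{-1/2})\big)+O(1/k).$$
Recall that $\bar\varphi''(c)<0$ and $k\ge B$. For large $B$, (5.9) therefore gives
$$E\varphi(T_n)-V^{\rm cl}\ge\frac{c_5B^{2/3}-C}{k}\ge\frac1k\ge\frac{\delta^{1/2}}{2B}.$$
Fix such a $B$. This proves the claim for $\delta\le\delta_0$.

If $\delta_0<\delta\le1$, use only $\lfloor\delta_0\sqrt n\rfloor$ states. For large $n$ the case already proved gives a gain bounded below by a positive constant, which completes the proof. ∎

## References

[1] T. Berg, O. Ordentlich and O. Shayevitz. Statistical inference with limited memory: a survey. arXiv:2312.15225.

[2] A. Beskos, O. Papaspiliopoulos, G. O. Roberts and P. Fearnhead. Exact and computationally efficient likelihood-based estimation for discretely observed diffusion processes. *J. R. Stat. Soc. Ser. B* 68 (2006).

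[3] M. Braverman, S. Garg and D. P. Woodruff. The coin problem with applications to data streams. *FOCS* 2020.

[4] M. Braverman, S. Garg and O. Zamir. Tight space complexity of the coin problem. *FOCS* 2021; ECCC TR21-083.

[5] M. Braverman, S. Garg, Q. Li, S. Wang, D. P. Woodruff and J. Zhang. A new information complexity measure for multi-pass streaming with applications. arXiv:2403.20283.

[6] Z. Chen and L. G. Epstein. A central limit theorem for sets of probability measures. *Stochastic Process. Appl.* 152 (2022).

[7] Z. Chen, L. G. Epstein and G. Zhang. A central limit theorem, loss aversion and multi-armed bandits. arXiv:2106.05472.

[8] Z. Chen, S. Feng and G. Zhang. Strategy-driven limit theorems associated bandit problems. arXiv:2204.04442.

[9] T. M. Cover. A note on the two-armed bandit problem with finite memory. *Information and Control* 12 (1968).

[10] T. M. Cover and M. E. Hellman. The two-armed-bandit problem with time-invariant finite memory. *IEEE Trans. Inform. Theory* 16 (1970).

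[11] W. Feller. *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed. Wiley, 1971.

[12] P. Hall and C. C. Heyde. *Martingale Limit Theory and Its Application*. Academic Press, 1980.

[13] M. Paterson, Y. Peres, M. Thorup, P. Winkler and U. Zwick. Maximum overhang. *Amer. Math. Monthly* 116 (2009); numbering as in arXiv:0707.0093.

[14] H. Robbins. A sequential decision problem with a finite memory. *Proc. Natl. Acad. Sci. USA* 42 (1956).
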